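# The random density generated by a semi-Bayesian density estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Bruin *et al.* [6] construct a density estimate $f_n$ from a sample and an initial guess $\psi$, without a prior or a smoothing parameter. We ask what happens when every new observation is drawn from the current estimate.

Let $\psi$ be continuous and positive on an open interval, and start from any finite set of distinct observations in it. We prove that $f_n$ converges almost surely in $L^1$ to a random density $f$ that is continuous and positive on the whole interval. Along the quantiles of the initial guess, $\log(f/\psi)$ has quadratic variation $2C_{\rm R}\,d\operatorname{logit}F$. Here $F$ is the distribution function of $f$, and $C_{\rm R}=0.74759\ldots$ is Rényi's parking constant.

Under this sampling scheme, the asymptotic conditional variance of $f(x)$ is more than twice the square of the standard error of Albers and Schaafsma [1].

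## 1 Introduction

The estimate of De Bruin *et al.* [6] smooths the order statistics with a Bernstein polynomial and inverts the result. Albers and Schaafsma [1, 2] developed it further, and gave it the standard error
$$\frac{f(x)}{\sqrt[4]{4\pi nF(x)(1-F(x))}}$$
for independent observations and a correct initial guess. The method is called semi-Bayesian, because it uses a guess in place of a prior.

A prior can be recovered from its predictive densities by drawing each observation from the current one and passing to the limit. Starting from data gives the posterior. Fong *et al.* [7] call this predictive resampling. It is natural to ask what prior and posterior are implicit, in this sense, in $f_n$.

For predictive distributions that form a martingale, Berti *et al.* [4] characterize when the limit has a density. Battiston and Cappello [3] obtain convergence under weaker conditions, and note that this criterion no longer applies. For kernel estimates with deterministic bandwidths, Hilbert [11] and Christensen *et al.* [5] prove almost sure weak convergence and study the limit. Under moment conditions it has compact support [11].

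The estimates $f_n$ need not form a martingale, and they are not linear in the empirical distribution. Hjort and Petrone [12] observed that a closely related estimate resembles a kernel estimate with a variable bandwidth of order $n^{-1/2}$. But this bandwidth shrinks wherever observations cluster, so under resampling it feeds back on itself. We know of no earlier analysis of the limit for such a rule.

Section 2 shows that the distribution functions converge. Section 3 shows that the limit has a continuous density $f$, positive wherever $\psi$ is. Section 4 contains the main result: the quadratic variation of $\log(f/\psi)$ between $x$ and $x'$, along the quantiles of the initial guess, is
$$2C_{\rm R}\left(\log\frac{F(x')}{1-F(x')}-\log\frac{F(x)}{1-F(x)}\right),$$
where
$$C_{\rm R}=\int_0^\infty e^{-2\operatorname{Ein}(u)}du,\qquad \operatorname{Ein}(u)=\int_0^u\frac{1-e^{-s}}{s}\,ds .$$
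This constant is the limiting fraction of a long street that is covered by randomly parked cars (Rényi [13]). Section 5 compares the conditional spread of $f(x)$ with the standard error above.

## 2 The asymptotic behaviour of $F_n(x)$

Throughout, $\psi$ is a density that is continuous and positive on an open interval, possibly unbounded, and zero elsewhere. Its distribution function is $\Psi$. Put $Y_i=\Psi(X_i)$ and $N=n+1$. Let $0=y_{[0]}<y_{[1]}<\dots<y_{[N]}=1$ be the ordered values, with the end points added. With $b_{n,i}(p)=\binom ni p^i(1-p)^{n-i}$, define
$$B_n=\sum_{i=0}^N y_{[i]}b_{N,i},\qquad G_n=B_n^{-1},\qquad g_n=G_n'.$$
The estimates of [6] are $F_n=G_n\circ\Psi$ and $f_n=\psi\cdot(g_n\circ\Psi)$.

**Sampling scheme.** The first $n_0\ge0$ observations are fixed distinct points of the interval. For $n\ge n_0$, the conditional density of $X_{n+1}$ given the past is $f_n$.

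All results refer to this scheme. In general it has no martingale property. If $n_0=0$, then $g_0=1$, whereas $g_1(0)=1/(2Y_1)$, so that $\mathbf E\,g_1(y)\to\infty$ as $y\downarrow0$ by Fatou's lemma. By conditioning on $X_1$, we may assume in the proofs that $n_0\ge1$.

Let $D_i=y_{[i+1]}-y_{[i]}$ and $\delta_n=\min D_i$. Let $R_n(J)$ count the $Y_1,\dots,Y_n$ in $J$, and put $R_n(y)=R_n((-\infty,y])$. Then
$$b_n(p):=B_n'(p)=N\sum_{i=0}^nD_ib_{n,i}(p)=N\int_0^1b_{n,R_n(w)}(p)\,dw .\tag{2.1}$$
In particular $1/N\le g_n\le1/\delta_n$. We also use the averaged densities
$$\bar g_{n_0}=1,\qquad \bar g_{n+1}=\bar g_n+\frac{g_n-\bar g_n}{n+1},\tag{2.2}$$
with distribution functions $\bar G_n$. Whenever $y$ is given, we put $p=G_n(y)$ and let $S\sim{\rm Bin}(N,p)$ be an auxiliary variable. Averaging over $S$ alone,
$$y=\mathbf E\,y_{[S]}.\tag{2.3}$$

We write $A_n\prec a_n$ if, almost surely, for every $\varepsilon>0$ we have $|A_n|\le n^\varepsilon a_n$ for all large $n$, uniformly in the stated range. Constants $c,C$ may depend on the sample path and on the compact sets involved, unless stated otherwise.

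We use Freedman's inequality [8]. A martingale starting at $0$, with differences bounded by $d$ and predictable variation $\langle Z\rangle$, satisfies
$$\mathrm P\big(\exists t:\ |Z_t|\ge x,\ \langle Z\rangle_t\le V\big)\le2\exp\{-x^2/(2V+2dx)\}.$$

The first lemma limits the clustering.

**Lemma 2.1** *Almost surely, $\log(1/\delta_n)=O(\log^2n)$.*

**Proof.** Here $C$ is absolute. Fix an integer $T\ge\max(8,n_0)$, and put $\alpha=1/\log T$ and $\Phi_n=\sum_iD_i^{-\alpha}$. Let $d(y)$ be the distance from $y$ to the nearest $y_{[i]}$. Then $\Phi_{n+1}-\Phi_n\le2d(Y_{n+1})^{-\alpha}$. We bound $\int g_nd^{-\alpha}$ for $n<T$ in two parts.

The set where $d\ge1/(T^3g_n)$ contributes at most
$$e^3\int g_n^{1+\alpha}dy=e^3\int b_n^{-\alpha}dp\le e^3\Phi_n/N,$$
by Jensen's inequality in (2.1). The remaining set contributes at most
$$2N\int_0^\infty\min\Big(\frac1{\delta_n},\frac1{T^3s}\Big)s^{-\alpha}ds
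=\frac{2Ne^3\delta_n^{-\alpha}}{T^3}\Big(\frac1{1-\alpha}+\frac1\alpha\Big)\le\frac{C\Phi_n}N .$$
Thus $\mathbf E\,\Phi_{n+1}\le(1+C/N)\mathbf E\,\Phi_n$, and $\mathbf E\,\delta_T^{-\alpha}\le T^C(n_0+1)\delta_{n_0}^{-1/2}$. By Markov's inequality and the Borel–Cantelli lemma, $\delta_T^{-1/\log T}\le T^{C+2}$ for all large $T$. □

**Lemma 2.2** *Put $\lambda_n=\log^2n$. Almost surely, for all large $n$, all intervals $J\subset[0,1]$ and all $y\in[0,1]$,*
$$|R_n(J)-n\bar G_n(J)|\le\lambda_n\Big(\sqrt{n\bar G_n(J)}+\lambda_n\Big),\tag{2.4}$$
$$|NG_n(y)-R_n(y)|\le\lambda_n\Big(\sqrt{R_n(y)}+\lambda_n\Big).\tag{2.5}$$

**Proof.** Up to a term bounded by $n_0$, the difference in (2.4) is a martingale with differences bounded by $1$ and predictable variation at most $n\bar G_n(J)$. Apply Freedman's inequality with $x=\frac14\lambda_n(\sqrt V+\lambda_n)$, for each power of two $1\le V\le2n$. Each exceptional probability is at most $2\exp(-c\log^4n)$, with $c$ absolute.

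These probabilities remain summable after a union over all intervals with end points on a grid of mesh $\exp(-\log^3n)$. By Lemma 2.1, each grid cell eventually has $n\bar G_n$-mass at most $1$. Inner and outer approximation gives (2.4).

For (2.5), let $i=R_n(y)$. By (2.3),
$$y_{[i+2]}-\mathrm P(S\le i+1)\le y\le y_{[i-1]}+\mathrm P(S\ge i).$$
So both probabilities are at least $\delta_n$. (If an index is out of range, the corresponding probability is $1$.) Bernstein's inequality gives $|Np-i|\le C(\sqrt{i\ell}+\ell)$, where $\ell=\log(2/\delta_n)=O(\lambda_n)$. □

**Theorem 2.1** *Almost surely there is a continuous distribution function $G$ such that $G_n-G$, $\bar G_n-G$ and $R_n/n-G$ are all $\prec n^{-1/2}$, uniformly on $[0,1]$. Moreover, $0<G<1$ on $(0,1)$.*

**Proof.** Lemma 2.2 and (2.2) give $\bar G_{n+1}-\bar G_n\prec n^{-3/2}$. Summation and Lemma 2.2 prove the first statement.

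Let $y\in(0,1)$ be rational. By (2.3) and Markov's inequality,
$$y\le y/2+\mathrm P\big(S>R_n(y/2)\big)\le y/2+\frac{NG_n(y)}{R_n(y/2)+1}.$$
Hence $G_n(y)\ge y(R_n(y/2)+1)/(2N)$. By Lévy's extension of the Borel–Cantelli lemma, $R_n(y)\sim n\bar G_n(y)$ whenever the latter diverges. Induction on $k$ now gives $n\bar G_n(y)\ge c_{k,y}\log^kn$ for large $n$, for every $k$ and every such $y$.

Taking $k=8$, we obtain $G_n(y)\ge(1-C/\log^2n)\bar G_n(y)$ from Lemma 2.2. Therefore
$$\bar G_{n+1}(y)\ge\Big(1-\frac C{n\log^2n}\Big)\bar G_n(y),$$
and $G(y)>0$. The reflection $y\mapsto1-y$ gives $G(y)<1$. □

## 3 The asymptotic behaviour of $f_n(x)$

The idea of this section is that $g_n$ is nearly a local average of $\bar g_n$, even before any regularity is known. This yields first a maximum principle, and then decay of oscillations. From now on, compact sets of locations are subsets of $(0,1)$.

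By (2.1),
$$\kappa_{n,y}(w)=g_n(y)\,N\,b_{n,R_n(w)}(p)$$
is a probability density in $w\in[0,1]$.

**Lemma 3.1** *Almost surely, uniformly in $y$ with $Np(1-p)\ge1$,*
$$\int\kappa_{n,y}\,\bar g_n=g_n(y)\Big[1+O\big(\lambda_n^2(np(1-p))^{-1/4}\big)\Big].$$
*For each $\varepsilon>0$ and large $n$, we have $\kappa_{n,y}(w)\le\exp(-n^\varepsilon)$ whenever $|G(w)-G(y)|>n^{-1/2+\varepsilon}$.*

**Proof.** Put $A_j=n\bar G_n(y_{[j]})-j$ and $j_0=\lfloor Np\rfloor$. The integral equals
$$g_n(y)\frac Nn\Big[1+\sum_{j=0}^nb_{n,j}(p)(A_{j+1}-A_j)\Big].$$
Since $b_{n,j-1}-b_{n,j}=b_{N,j}\cdot(j-Np)/(Np(1-p))$, summation by parts turns the sum into
$$\frac{\mathbf E\,(S-Np)(A_S-A_{j_0})}{Np(1-p)}.$$
By (2.4), $|A_j-A_{j_0}|\le C\lambda_n^2(|j-j_0|^{1/2}+1)$. This proves the first statement.

In the range of the second statement, Theorem 2.1 gives $|R_n(w)-np|\ge\frac12n^{1/2+\varepsilon}$. Apply Hoeffding's inequality and $g_n\le\exp(C\log^2n)$. □

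**Lemma 3.2** *Almost surely, on each compact set, $g_n$ and $\bar g_n$ are bounded away from $0$ and $\infty$, uniformly in $n$.*

**Proof.** Let $W=\exp\{1/(G(1-G))\}$. Let $K_n\ge1$ be the least number such that $1/(K_nW)\le\bar g_n\le K_nW$ on $(0,1)$. We claim that, for large $n$,
$$\frac{1-n^{-1/5}}{K_nW}\le g_n\le(1+n^{-1/5})K_nW .$$

Where $G(1-G)\le n^{-1/10}$, this follows from $1/N\le g_n\le\exp(C\log^2n)$. Elsewhere, use Lemma 3.1 with $\varepsilon=1/20$. Its relative error is $O(\lambda_n^2n^{-9/40})$. Outside a set where $\kappa_{n,y}\le\exp(-n^{1/20})$, we have $W(w)/W(y)=1+O(n^{-1/4})$. This proves the claim.

By (2.2), $K_{n+1}\le(1+2n^{-6/5})K_n$, so $K_n$ is bounded. □

The next proof adapts the weighted seminorm that Hairer and Mattingly [9] use for Markov chains.

**Lemma 3.3** *Uniformly for $y,w$ in a compact set,*
$$\bar g_n(w)-\bar g_n(y)\prec n^{-1/4}(1+\sqrt n\,|w-y|).$$

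**Proof.** *Step 1: the shape of the kernel.* By (2.4) and Lemma 3.2, on compact sets,
$$cn|w-w'|-C\lambda_n^2\le|R_n(w)-R_n(w')|\le Cn|w-w'|+C\lambda_n^2 .\tag{3.1}$$
The points $y_{[j]}$ with $|j-j_0|\le n^{2/3}$ stay in a compact set, and the other values of $S$ have probability at most $\exp(-n^{1/3})$. Hence $\mathbf E(y_{[S]}-y_{[j_0]})^2\le C/n$. With (2.3) and (3.1) this gives
$$\mathbf E(y_{[S]}-y)^2\le C/n,\qquad|R_n(y)-np|\le C\sqrt n.\tag{3.2}$$

Put $z_n(s)=(R_n(y+s/\sqrt n)-np)/\sqrt n$, and let $\varphi_v$ denote the $\mathcal N(0,v)$ density. For $|s|\le n^{1/10}$ we have $c|s|-C\le|z_n(s)|\le C|s|+C$. In this range the local de Moivre–Laplace theorem gives
$$n^{-1/2}\kappa_{n,y}(y+s/\sqrt n)=(1+o(1))\,g_n(y)\,\varphi_{p(1-p)}(z_n(s)).\tag{3.3}$$
Larger $|s|$ are negligible by Lemma 3.1, since $G$ is locally bi-Lipschitz by Lemma 3.2.

Fix a compact interval $I$. For $y<y'$ in $I$, define
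$$\xi=\sqrt n(y'-y),\qquad\theta=\int\min(\kappa_{n,y},\kappa_{n,y'}),\qquad m_n=\sqrt n\sup_{y\in I}\Big|\int(w-y)\kappa_{n,y}(w)\,dw\Big|.$$
By (3.3), for large $n$ we have $m_n\le C_1$, and $\theta\ge\theta_K>0$ whenever $\xi\le K$.

*Step 2: a contraction.* Let $\chi$ be a Lipschitz function supported in the interior of $I$, and put $u_n=\chi\bar g_n$. By (2.2) and Lemma 3.1, uniformly on $I$,
$$u_{n+1}(y)-\frac n{n+1}u_n(y)-\frac1{n+1}\int\kappa_{n,y}u_n\prec n^{-5/4}.$$
For $\beta>0$, let
$$\omega_n=\sup_{y,y'}\frac{|u_n(y')-u_n(y)|}{1+\beta\sqrt n\,|y'-y|}.$$
The supremum is the same over $I$ as over $[0,1]$.

The ratio $\kappa_{n,y'}/\kappa_{n,y}$ is nondecreasing. Hence $\kappa_{n,y'}-\kappa_{n,y}=(1-\theta)(\nu'-\nu)$, where $\nu,\nu'$ are probability densities and $\nu$ lives to the left of $\nu'$. The mean distance between a draw from $\nu$ and a draw from $\nu'$ is therefore the difference of their means. It follows that
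$$\Big|\int(\kappa_{n,y'}-\kappa_{n,y})u_n\Big|\le\omega_n(1-\theta+\beta\xi+2\beta m_n).$$
Thus, apart from a term $\prec n^{-5/4}$,
$$|u_{n+1}(y')-u_{n+1}(y)|\le\omega_n\Big(1+\beta\xi+\frac{2\beta m_n-\theta}{n+1}\Big).$$
The denominator in $\omega_{n+1}$ is at least $1+\beta\xi+\beta\xi/(2n+2)$. Suppose that, for all large $n$ and all $y<y'$ in $I$,
$$\theta+\tfrac12\beta\xi-2\beta m_n\ge\gamma(1+\beta\xi).\tag{3.4}$$
Then $\omega_{n+1}\le(1-\gamma/(n+2))\omega_n$, apart from a term $\prec n^{-5/4}$. Consequently $\omega_n\prec n^{-\min(\gamma,1/4)}$.

*Step 3: a first rate.* Take $K=8C_1$ and $\beta=\theta_K/(4C_1)$. Treating $\xi\le K$ and $\xi>K$ separately, we find that (3.4) holds with $\gamma=\theta_K/8$. As $I$ and $\chi$ are arbitrary, $\bar g_n(y+s/\sqrt n)-\bar g_n(y)\to0$, locally uniformly in $(y,s)$.

*Step 4: the full rate.* By Step 3 and (2.4), $z_n(s)=z_n(0)+\bar g_n(y)s+o(1)$ for bounded $s$. Hence, for $j-np=O(\sqrt n)$,
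$$\bar g_n(y)\sqrt n\,(y_{[j]}-y)=(j-np)/\sqrt n-z_n(0)+o(1).$$
Put $j=S$ and take expectations, using (3.2) for uniform integrability. By (2.3), $z_n(0)\to0$, uniformly on $I$.

The probability density in (3.3) therefore approaches, in $L^1((1+|s|)ds)$, the centred normal density with variance $p(1-p)/\bar g_n(y)^2$. This variance is bounded away from zero, and changes by $o(1)$ when $y$ moves by $O(n^{-1/2})$. Thus $m_n\to0$, and there is $\xi_0>0$ such that eventually $\theta\ge1/2$ for $\xi\le\xi_0$.

Now (3.4) holds with $\beta=4/\xi_0$ and $\gamma=1/3$. Choosing $\chi=1$ on the given compact set completes the proof. □

**Theorem 3.1** *Almost surely, $G$ has a density $g$ that is positive on $(0,1)$ and locally Hölder continuous of every order less than $1/2$. On compact sets, $g_n-g\prec n^{-1/4}$ and $\bar g_n-g\prec n^{-1/4}$. With $f=\psi\cdot(g\circ\Psi)$, we have $\int|f_n-f|\to0$.*

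**Proof.** Lemmas 3.1–3.3 give $g_n-\bar g_n\prec n^{-1/4}$. Summing (2.2) gives a limit $g=G'$ and both rates. Positivity follows from Lemma 3.2. For the Hölder bound, use Lemma 3.3 with $n=\lceil|w-y|^{-2}\rceil$. Since $G$ is continuous on $[0,1]$, we have $\int g=1$, and Scheffé's lemma applies. □

## 4 The local behaviour of $f(x)$

We now replace $g_n$ by a kernel estimate, with an error much smaller than $n^{-1/4}$, and solve the resulting linear recursion. Let $\mu_n$ be the empirical distribution of $Y_1,\dots,Y_n$, and put
$$\tau=\frac{G(1-G)}{g^2},\qquad\tau_n=\frac{G_n(1-G_n)}{g_n^2}.$$
All bounds are uniform for $y$ in a compact subset of $(0,1)$ and for a parameter $v$ in a compact subset of $(0,\infty)$.

By (2.4), Lemma 3.3 and Theorem 3.1,
$$\Delta_n(y,w):=\frac{R_n(w)-R_n(y)}n-g(y)(w-y)\prec n^{-3/4}(1+\sqrt n\,|w-y|)^2.\tag{4.1}$$
This holds for all real $w$, being trivial when $|w-y|\ge c$. For the normal mixtures $k$ below, and for their differences and derivatives in $v$, integration by parts gives
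$$k*\mu_n(y)-g(y)\int k=\int k'(y-w)\,\Delta_n(y,w)\,dw.\tag{4.2}$$

**Lemma 4.1** *We have $g_n(y)-\varphi_{v/n}*\mu_n(y)\prec n^{-1/2}+n^{-1/4}|v-\tau(y)|$.*

**Proof.** By (4.1) and (4.2), both $\varphi_{v/n}*\mu_n(y)-g(y)$ and its derivative in $v$ are $\prec n^{-1/4}$. So we may take $v=\tau(y)$.

Put $w=y_{[S]}$ in (4.1) and take expectations. By (2.3) and (3.2), $R_n(y)/n-p\prec n^{-3/4}$. Hence
$$R_n(w)/n-p=g(y)(w-y)+e(w),$$
where $e$ differs from $\Delta_n(y,\cdot)$ by a constant and also obeys (4.1).

Let $\phi=\varphi_{G(y)(1-G(y))/n}$. The local limit theorem for the binomial distribution has uniform error $O(1/n)$, and $p-G(y)\prec n^{-1/2}$. Therefore $Nb_{n,j}(p)-\phi(j/n-p)\prec1$, uniformly in $j$.

Insert this in (2.1). By Lemma 3.1, only $|w-y|\le n^{-1/2+\varepsilon}$ matters. Expand $\phi$ to first order in $e$, using $\|\phi''\|_\infty\le Cn^{3/2}$, and extend the resulting integrals to the real line. Since $\varepsilon$ is arbitrary,
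$$\frac1{g_n(y)}-\frac1{g(y)}-\int\phi'\big(g(y)(w-y)\big)e(w)\,dw\prec n^{-1/2}.$$
By (4.2), the integral equals $-g(y)^{-2}\big(\varphi_{v/n}*\mu_n(y)-g(y)\big)$. Taking reciprocals proves the lemma. □

To solve the recursion, take auxiliary independent Bernoulli variables $\eta_s$ with means $1/(s+1)$, and define
$$V_t=\sum_{s\ge t}\eta_s/s,\qquad k_t=\mathbf E\,\varphi_{vV_t}.$$
Each $k_t$ is a symmetric unimodal density. Conditioning on $\eta_t$ gives
$$k_t=\frac t{t+1}k_{t+1}+\frac1{t+1}\varphi_{v/t}*k_{t+1}.\tag{4.3}$$

The probability of no success in $[t,s)$ is $t/s$, so $\mathrm P(tV_t\le x)\le x$. Also $\mathbf E\,e^{tV_t}\le e^{e-1}$. Hence $\mathbf E(tV_t)^a$ is bounded in $t$ for every $a>-1$. Using $x^2/(2vV_t)+tV_t/2\ge|x|\sqrt{t/v}$, we obtain, with nonrandom constants,
$$k_t(x)\le C\sqrt t\,e^{-c\sqrt t|x|}.\tag{4.4}$$

The Fourier transform of $k_t$ at $u$ is $\Pi_t(vu^2/2)$, where
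$$\Pi_t(a)=\mathbf E\,e^{-aV_t}=\prod_{s\ge t}\Big(1-\frac{1-e^{-a/s}}{s+1}\Big).$$
The bound on $\mathrm P(tV_t\le x)$, and a Riemann sum for the logarithm of the product, give
$$\Pi_t(a)\le\min(1,t/a),\qquad\Pi_t(tx)\to e^{-\operatorname{Ein}(x)}\ \text{ locally uniformly in }x.\tag{4.5}$$

For an integer $T\ge n_0$, define
$$M(y)=\sum_{T<t\le T^2}\frac{k_t(y-Y_t)-k_t*g_{t-1}(y)}t .$$
For each fixed $v$ this is a sum of martingale differences.

**Lemma 4.2** *As $T\to\infty$,*
$$g(y)-k_T*\mu_T(y)-M(y)\prec T^{-1/2}+T^{-1/4}|v-\tau(y)|.$$

**Proof.** Put $e_t=g_t-\varphi_{v/t}*\mu_t$. By (4.3),
$$k_{t+1}*\mu_{t+1}(y)-k_t*\mu_t(y)=\frac{k_{t+1}(y-Y_{t+1})-k_{t+1}*g_t(y)}{t+1}+\frac{k_{t+1}*e_t(y)}{t+1}.$$
Within distance $t^{-1/2+\varepsilon}$ of $y$, bound $e_t$ by Lemma 4.1 and the Hölder continuity of $\tau$. Further away, use $\|e_t\|_1\le2$ and (4.4). This gives
$$k_{t+1}*e_t(y)\prec t^{-1/2}+t^{-1/4}|v-\tau(y)|.$$
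Sum over $T\le t<T^2$. Finally, (4.1), (4.2) and the moments of $tV_t$ give $k_{T^2}*\mu_{T^2}(y)-g(y)\prec T^{-1/2}$. □

**Lemma 4.3** *Let $r\downarrow0$ and $T=\lceil r^{-3/2}\rceil$. Almost surely, uniformly for $|y'-y|\le r$ and $|v-\tau(y)|\le r^{1/7}$,*
$$g(y')-g(y)=M(y')-M(y)+O(r^{0.51}),$$
$$\langle M(y')-M(y)\rangle=2C_{\rm R}\frac{g(y)}{\tau(y)}|y'-y|+o(r).$$

**Proof.** The bound in Lemma 4.2 is of order $r^{29/56}$, and $29/56>0.51$. For the first statement it remains to bound $k_T*\mu_T(y')-k_T*\mu_T(y)$.

Apply (4.2) to $k=k_T(\cdot+y'-y)-k_T$. For $|h|\le r\le T^{-1/2}$,
$$\int|\varphi_{\sigma^2}'(x+h)-\varphi_{\sigma^2}'(x)|(1+\sqrt T|x|)^2dx\le\frac C\sigma\min\Big(1,\frac r\sigma\Big)(1+T\sigma^2).$$
Bound the minimum by $(r/\sigma)^{4/5}$ and average over $\sigma^2=vV_T$. By (4.1), the difference is $\prec r^{4/5}T^{3/20}$, which is of order $r^{0.575}$.

For the second statement, put $h_t(w)=k_t(y'-w)-k_t(y-w)$. The predictable variation is
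$$\sum_{T<t\le T^2}t^{-2}\Big[\int h_t^2g_{t-1}-\Big(\int h_tg_{t-1}\Big)^2\Big].$$
By (4.4), the region $|w-y|>T^{-1/3}$ is negligible. Inside it, $g_{t-1}(w)=g(y)+o(1)$. The squared means contribute $O(1/T)=o(r)$. So the predictable variation equals $(g(y)+o(1))\sum t^{-2}\|h_t\|_2^2+o(r)$.

Write $|y'-y|=sr$. Plancherel's identity gives
$$\sum_{T<t\le T^2}t^{-2}\|h_t\|_2^2=\frac r{\pi v}\int_{\mathbb R}\frac{4\sin^2(su/2)}{u^2}\,H\Big(\frac{vu^2}{2r^2}\Big)du,\qquad H(a)=a\sum_{T<t\le T^2}\frac{\Pi_t(a)^2}{t^2}.$$
By (4.5), $H\le3$. For fixed $u\ne0$ and $a=vu^2/(2r^2)$, we have $T/a\to0$ and $T^2/a\to\infty$. So $H(a)$ is a dominated Riemann sum in $z=t/a$, and
$$H(a)\to\int_0^\infty z^{-2}e^{-2\operatorname{Ein}(1/z)}dz=C_{\rm R}.$$
The factor $4u^{-2}\sin^2(su/2)$ is at most $\min(1,4/u^2)$ and has integral $2\pi s$. Dominated convergence completes the proof. □

**Theorem 4.1** *Put $F=G\circ\Psi$ and $\operatorname{logit}u=\log(u/(1-u))$.*

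*(i) Let $x_j=\Psi^{-1}(j/L)$. Almost surely, for all $x<x'$ in the interval where $\psi>0$,*
$$\lim_{L\to\infty}\ \sum_{x\le x_j<x_{j+1}\le x'}\Big(\log\frac{f(x_{j+1})}{\psi(x_{j+1})}-\log\frac{f(x_j)}{\psi(x_j)}\Big)^2=2C_{\rm R}\big(\operatorname{logit}F(x')-\operatorname{logit}F(x)\big).$$

*(ii) For fixed $y\in(0,1)$, as $r\downarrow0$, the finite-dimensional distributions of*
$$\Big(\frac{G(y)(1-G(y))}{2C_{\rm R}\,g(y)\,r}\Big)^{1/2}\big(\log g(y+sr)-\log g(y)\big),\qquad0\le s\le1,$$
*converge to those of standard Brownian motion.*

**Proof.** (i) Put $r=1/L$ and $y_j=j/L$, and take $T$ as in Lemma 4.3. Since $\tau$ depends on the whole future, we first treat nonrandom values of $v$.

Fix an integer $K$ and $v\in r\mathbb Z\cap[1/K,K]$. Let $\zeta_{t,j}$ be the terms of $Z_j=M(y_{j+1})-M(y_j)$, and let $Z_{t,j}$ be their partial sums. The total variation of $k_t$ is $2k_t(0)$. Hence, with a nonrandom constant,
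$$\sum_j|\zeta_{t,j}|\le C_Kt^{-1/2}.\tag{4.6}$$
By Freedman's inequality, the event
$$\langle Z_j\rangle\le r^{0.995},\qquad\max_t|Z_{t,j}|>r^{0.495}$$
has probability at most $2\exp(-c_KL^{0.005})$.

For a run $J$ of consecutive indices, consider the martingale $\sum_{j\in J}(Z_{t,j}^2-\langle Z_j\rangle_t)$. Stop it when $\max_{j\in J}|Z_{t,j}|$ first exceeds $r^{0.495}$. By (4.6), its differences are at most $C_K(r^{0.495}t^{-1/2}+t^{-1})$. The squares of these bounds sum to $O(r^{0.99}\log L)$. By Azuma's inequality, for large $L$ its final value exceeds $r^{2/5}$ in absolute value with probability at most $2\exp(-L^{1/10})$.

There are only polynomially many choices of $v$, $j$ and $J$. So almost surely, for every $K$ and all large $L$, none of these exceptional events occurs.

Now fix a sample path and $[a,b]\subset(0,1)$. Divide the cells in $[a,b]$ into $O(L^{1/3})$ runs of at most $\lceil L^{2/3}\rceil$ cells. On each run choose the grid value $v$ nearest to the value of $\tau$ at its left end. Hölder continuity gives $|v-\tau|\le r^{1/7}$ on the run, so Lemma 4.3 applies.

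In particular $\langle Z_j\rangle=O(r)$, so no stopping occurs and $|Z_j|\le r^{0.495}$. Therefore
$$\sum_j\big(g(y_{j+1})-g(y_j)\big)^2=\sum_j\langle Z_j\rangle+O(r^{0.005})+O(r^{2/5-1/3})\to2C_{\rm R}\int_a^b\frac g\tau .$$
This holds on every subinterval, and $g$ is continuous and positive. Hence the corresponding sum for $\log g$ tends to
$$2C_{\rm R}\int_a^b\frac1{g\tau}=2C_{\rm R}\int_a^b\frac{dG}{G(1-G)}.$$

(ii) We use the martingale central limit theorem ([10], Corollary 3.1) in the following form. Suppose that the differences of an array are bounded by constants tending to $0$, and that its predictable variation tends in probability to a constant $\sigma^2$. Then its sum tends in law to $\mathcal N(0,\sigma^2)$. By passing to subsequences, this can be applied conditionally on $Y_1,\dots,Y_T$.

Take $v=\tau_T(y)$, which is known at time $T$ and satisfies $v-\tau(y)\prec T^{-1/4}$. Divide $M(y+sr)-M(y)$ by $(2C_{\rm R}rg_T(y)/v)^{1/2}$. By (4.4), the normalized differences are $O(r^{1/4})$, with a bound known at time $T$. By Lemma 4.3 and polarization, the predictable covariations tend to $\min(s,s')$.

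The Cramér–Wold device gives the Brownian limit for these martingales. Lemma 4.3 and the continuity of $g$ transfer it to $\log g$. □

By (i), almost surely there is no interval on which $g$ has bounded variation or is Hölder continuous of an order above $1/2$. If $\psi$ is continuously differentiable, the same holds for $f$. Thus the exponent in Theorem 3.1 is sharp.

## 5 The conditional distribution of $f(x)$

Lemma 4.2 also describes the uncertainty about $f(x)$ that remains after $n$ steps. Fix $x$ with $\psi(x)>0$, put $y=\Psi(x)$, and take $v=\tau_n(y)$. Both
$$\tilde f_n(x)=\psi(x)\,k_n*\mu_n(y),\qquad s_n(x)=\frac{f_n(x)}{\sqrt[4]{4\pi nF_n(x)(1-F_n(x))}}$$
are functions of $X_1,\dots,X_n$. The second is the estimated standard error of [1].

**Theorem 5.1** *Under the sampling scheme of Section 2,*
$$\mathcal L\Big(\frac{f(x)-\tilde f_n(x)}{s_n(x)}\ \Big|\ X_1,\dots,X_n\Big)\to\mathcal N(0,\rho)$$
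*weakly in probability, where*
$$\rho=\sqrt{8/\pi}\int_0^\infty u^{-1/2}e^{-2\operatorname{Ein}(u)}du>2 .$$

**Proof.** Lemma 4.2 with $T=n$ gives $g(y)-k_n*\mu_n(y)-M(y)\prec n^{-1/2}$. By Plancherel's identity and (4.5),
$$\|k_t\|_2^2=\frac1\pi\sqrt{\frac t{2v}}\int_0^\infty u^{-1/2}\Pi_t(tu)^2du\sim\frac\rho4\sqrt{\frac t{\pi v}}.$$
As in Lemma 4.3,
$$\langle M(y)\rangle\sim g(y)\sum_{n<t\le n^2}t^{-2}\|k_t\|_2^2\sim\frac{\rho\,g(y)^2}{\sqrt{4\pi nG(y)(1-G(y))}}.$$
The terms of $M(y)$ are $O(n^{-1/2})=o(n^{-1/4})$, so the conditional martingale central limit theorem applies. Finally, $\operatorname{Ein}(u)<u$ gives $\rho>2$. □

Consequently, an interval of half-width $1.96\,s_n(x)$ contains $f(x)$ with conditional probability asymptotically below $0.84$, however its centre is computed from the first $n$ observations.

**Remark.** The results concern $f_n$ itself, and do not cover the subsampled estimates $f_n^{(m)}$ of [2]. Theorem 4.1 is local, and does not assert that $\log g$ is exactly a time-changed Brownian motion. Rényi's constant enters through the Laplace transform in (4.5), and we know of no direct correspondence with the parking process.
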